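\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Area}{\operatorname{Area}}
\newcommand{\out}{\operatorname{out}}

\begin{document}
\begin{frontmatter}

\title{Limit Uniqueness of Equilibrium Is Undecidable in\\ Two-Player Global Games with a Planar State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can one tell from the payoffs whether a global game has a unique equilibrium in the limit? Under strategic complementarities, criteria have been given in terms of potentials, better response cycles and payoff rank. We show that without complementarities no effective criterion exists, already for two players, finitely many actions, a two-dimensional state and independent Gaussian noise. From any triangular loop in a finite two-dimensional simplicial complex we build a game whose Bayesian Nash equilibrium is unique in the limit, on a fixed disc of signals, if and only if the loop cannot be contracted. Limit uniqueness is therefore undecidable. In one construction the players have common interests, so there are no better response cycles, and payoffs have rank at most eight at every state. In a second construction, which gives up those two properties, the equivalence holds throughout an open set of payoff functions. Every computable list of sufficient conditions for limit uniqueness thus misses an open set of games that have it.
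\end{abstract}

\end{frontmatter}

\section{Introduction}

The theory of global games asks when small private noise removes the multiplicity of equilibria. \citet{carlsson1993} studied $2\times2$ games whose payoffs depend on a state of any finite dimension, and showed that the risk-dominant equilibrium spreads from the region where it is dominant. \citet{frankel2003} obtained limit uniqueness for many players and actions, with supermodular payoffs that are monotone in a scalar state.

With many actions and a multidimensional state, the search for a criterion continues. \citet{veiel2025} ties limit uniqueness in two-player quasi-concave supermodular games with symmetric noise to the absence of risk-dominant better response cycles. \citet{golden2026} shows that supermodular games with rank-one payoffs have no better response cycles at all, and proposes low rank as the economic structure behind selection. One may hope that these are pieces of a general test that reads the payoffs and reports whether selection occurs.

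\medskip
\noindent\textbf{This paper.} We prove that there is no general test, not even one for generic payoffs. The setting has two players, finite action sets, a state in the plane and independent Gaussian noise. The solution concept is Bayesian Nash equilibrium, and uniqueness refers to play on a fixed disc of signals.

The reason is a source of uniqueness that needs no dominance region. Suppose the players can follow various conventions, only some of which are compatible, and can also abandon all of them for a highly contagious action $\star$. Different states call for different conventions. Since beliefs vary continuously with the signal, an equilibrium that avoids $\star$ yields a continuous map from states to the space of compatible conventions. If no such map exists, some type must expect miscoordination. She plays $\star$, and $\star$ spreads. Uniqueness then turns on a question of topology, and that question can encode the word problem for groups.

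\medskip
\noindent\textbf{Contributions.} There are three.

\emph{First}, to each triangular loop in a finite two-dimensional complex we attach a common-interest game of rank at most eight. Limit uniqueness holds if the loop is not contractible. If it is contractible, then for all small noise two equilibria disagree on the whole disc (Theorem~\ref{thm:rank}). Low rank and the absence of cycles together do not make selection a tractable question.

\emph{Second}, we show that the phenomenon does not rest on ties between payoffs. A second game has the same dichotomy, and keeps it under every payoff perturbation of sup norm at most one (Theorem~\ref{thm:open}). This is the harder result. The game must be written down without knowing how the loop contracts, and it must sustain an arbitrarily intricate contraction as an exact equilibrium, although the perturbation shifts every boundary between actions.

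\emph{Third}, we draw the consequences. Limit uniqueness is undecidable, and any algorithm that certifies it soundly is silent on an open set of games where it holds (Corollary~\ref{cor:undecidable}). Moreover, in the low-rank games greater precision can destroy uniqueness, and the precision at which this happens has no computable bound (Corollary~\ref{cor:precision}).

\medskip
\noindent\textbf{Scope of the results.} Our games are not supermodular, and we do not claim that the unique equilibrium is the only rationalizable behavior. The results therefore neither use nor contradict the theorems cited above. They show that no effective criterion can extend those theorems to all finite global games. Low rank and openness are obtained in two different families of games.

\medskip
\noindent\textbf{Related literature.} The closest positive result for multidimensional states is due to \citet{oury2013}, who shows that a profile selected under all noise distributions in one dimension is also selected in higher dimensions. \citet{basteck2013} and \citet{morris2023} characterize selections in supermodular games. The spread of $\star$ is the infection argument of \citet{morris1995}. Noncomputability has been found in another model of selection, the replicator dynamics, by \citet{hirota2026}.

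The idea of encoding the contractibility of a loop in a coordination problem comes from distributed computing, where \citet{gafni1999} and \citet{herlihy1997} used it to prove that the solvability of three-processor tasks is undecidable. Their processors follow a protocol and have no incentives. Here every type optimizes, and Section~\ref{sec:open} is devoted to that difference. We also borrow the construction of equilibria by maximizing an expected potential \citep{ui2001}, the polynomial behind neighborly polytopes \citep{gale1963}, and the quadratic scoring rule \citep{brier1950}.

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} proves the topological criterion at low rank, and Section~\ref{sec:open} proves it on open sets of payoffs. Section~\ref{sec:consequences} derives undecidability. Section~\ref{sec:discussion} lists open questions.

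\section{Model}\label{sec:model}

\subsection{The economic environment}

Players $i\in\{1,2\}$ have finite action sets and bounded Borel payoffs $\pi_i(a_1,a_2,\theta)$. The state lies in the Euclidean plane, which we write as
\[
\Theta=\{\theta\in\R^3:\theta_1+\theta_2+\theta_3=0\}.
\]
A \emph{prior} is a bounded, continuous, strictly positive density $\phi$ on $\Theta$. Player $i$ observes $\theta+\sigma\varepsilon_i$, where $\varepsilon_1,\varepsilon_2$ are standard normal on $\Theta$, independent of each other and of $\theta$. We write $x$ for a player's own signal, or \emph{type}, and $y$ for her opponent's. A strategy is a Borel map from types to mixed actions. In an \emph{equilibrium}, almost every type uses only best replies.

Let $D$ be the closed unit disc in $\Theta$.

\begin{definition}[Limit uniqueness and multiplicity]
The game has \emph{limit uniqueness} on $D$ if, for all small $\sigma$, all equilibria coincide at almost every signal in $D$. It has \emph{limit multiplicity} on $D$ if, for all small $\sigma$, there are two equilibria that use disjoint sets of actions at almost every signal in $D$.
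\end{definition}

Both notions are demanding, and each of our games satisfies one of them. The results are thus insensitive to how the intermediate cases are classified. As in \citet{golden2026}, the \emph{rank} of a payoff is the rank of the matrix $\pi_i(\cdot,\cdot,\theta)$, and a \emph{better response cycle} is a closed sequence of strictly improving unilateral deviations.

\subsection{Beliefs and existence}

Let $g_s$ be the density of $N(0,s\sigma^2I)$ on $\Theta$, and let $k(x,y)$ be the density of $y$ given $x$.

\begin{lemma}[Beliefs]\label{lem:beliefs}
Fix a prior and let $\sigma\to0$.
\begin{enumerate}[label=(\roman*),nosep]
\item Uniformly in $|x|\le9$, the law of $(\theta-x)/\sigma$ given $x$ tends to $N(0,I)$ in total variation, and that of $(y-x)/\sigma$ tends to $N(0,2I)$. For $|x|,|x'|\le9$, the laws of $(\theta,y)$ given $x$ and given $x'$ are within $|x-x'|/\sigma+o(1)$ in total variation.
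\item For small $\sigma$ and $|x|\le9$, we have $k(x,y)\le2g_{5/2}(y-x)$ for all $y$, and $k(x,y)\ge\frac12g_{3/2}(y-x)$ for $|y|\le9$.
\item $\sup_{|x|\ge4}\Pr(|\theta|\le3\mid x)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The density of $(\theta-x)/\sigma$ at $e$ is proportional to $\phi(x+\sigma e)\exp(-|e|^2/2)$, so dominated convergence applies. Two standard normal laws with means a distance $h$ apart are within $h$ in total variation, and $y$ is obtained from $\theta$ by adding independent noise.

(ii) Completing the square gives
\[
k(x,y)=g_2(y-x)\,\frac{(g_{1/2}*\phi)((x+y)/2)}{(g_1*\phi)(x)}.
\]
The fraction tends to one uniformly for $|y-x|\le\sqrt\sigma$. It is bounded above, and it is bounded away from zero for $|y|\le9$. With $u=|y-x|/\sigma$ we have $g_2/g_{5/2}=\frac54e^{-u^2/20}$ and $g_2/g_{3/2}=\frac34e^{u^2/12}$. The exponentials absorb the bounds on the fraction when $u\ge\sigma^{-1/2}$.

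(iii) Compare the disc $|\theta|\le3$ with the ball of radius $1/4$ around $3.5x/|x|$. The prior mass of the ball is bounded below. The squared distance from $x$ to any point of the disc exceeds that to any point of the ball by at least $7/16$.
\end{proof}

We give strategies the weak* topology of $L^\infty$. The beliefs and expected payoffs of a fixed type are continuous in the opponent's strategy. We need the usual existence argument \citep{milgrom1985} in a form that allows constraints.

\begin{lemma}[Constrained fixed points]\label{lem:fixed}
Let each type $x$ of player $i$ randomize over a nonempty subset $\Omega_i(x)$ of a fixed finite set of options. For each strategy $s$ of the opponent, let $O_i(x,s)\subseteq\Omega_i(x)$ be nonempty. Suppose both sets are Borel in $x$ and $O_i(x,\cdot)$ has a closed graph. Then there is a profile in which almost every type of each player uses only options in $O_i(x,s_{-i})$.
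\end{lemma}

\begin{proof}
The set of profiles is convex, compact and metrizable. The correspondence described has nonempty convex values. Let $s^n\to s$ and $t^n\to t$, with $t^n$ supported on $O_i(\cdot,s^n)$. On the set of types for which an option lies outside $O_i(x,s)$, its probability under $t^n$ tends to zero almost everywhere. Hence it has probability zero under $t$ on that set. The graph is closed, and the fixed point theorem of \citet{glicksberg1952} applies.
\end{proof}

In particular, equilibria always exist.

\subsection{Marked complexes}

A \emph{marked complex} is a finite simplicial complex $K$ of dimension at most two, with vertex set $V$ and three distinct, pairwise adjacent vertices $v_1,v_2,v_3$. We regard simplices as nonempty subsets of $V$. Let $E_l$ be the edge joining the two marked vertices other than $v_l$. The \emph{marked loop} runs once around these three edges.

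A \emph{filling} is a triangulated disc, with its boundary divided into three paths, together with a simplicial map to $K$ that sends the $l$th path into $E_l$. Let $\Area(K)\le\infty$ be the least number of triangles in a filling. By simplicial approximation, three statements are equivalent: the marked loop is contractible; $\Area(K)<\infty$; there is a continuous map
\begin{equation}\label{eq:F}
F:\{t\in\R^3_+:t_1+t_2+t_3=1\}\to|K|,\qquad F(t)\in E_l\ \text{ whenever }t_l=0.
\end{equation}
We write $F_v$ for the barycentric coordinate of $F$ at the vertex $v$. The largest coordinate of a point of $|K|$ is at least $1/3$.

\section{Main result: a loop decides limit uniqueness at rank eight}\label{sec:main}

We proceed in three steps. We first isolate a property of best replies that both of our constructions share. We then show that under this property a noncontractible loop forces uniqueness. Finally we build a low-rank game in which the converse holds.

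\subsection{The trigger property}

Divide the unit circle into three arcs $\Gamma_l=\{\theta:|\theta|=1,\ \theta_l=\min_k\theta_k\}$. Let $D_l$ be the set of points within distance $1/4$ of $\Gamma_l$. On $\Gamma_l$ the largest coordinate exceeds $\theta_l$ by at least $\sqrt{3/2}$. So $\theta_l$ is never the largest coordinate on $D_l$, and $D_1\cap D_2\cap D_3=\emptyset$. For a simplex $\tau$ put
\[
\chi(\tau,\theta)=\max_{l\,:\,\tau\not\subseteq E_l}\bigl(1-8\dist(\theta,\Gamma_l)\bigr)_+ .
\]
This is a cost, incurred near $\Gamma_l$, of using conventions outside $E_l$.

Consider a game in which both players have an action $\star$, and every other action of player~1 \emph{displays} a vertex of $K$. Given a strategy of player~1, define the \emph{exposure} of type $x$ of player~2 at $\tau$ by
\[
e(\tau,x)=\Pr(\text{player 1 does not display a vertex of }\tau\mid x)+\chi(\tau,x).
\]

\begin{definition}[Trigger property]
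The game has the \emph{trigger property} at $\sigma$ if, against any strategy, $\star$ is the unique best reply of a type with $|x|\le3/2$ in each of two cases:
\begin{enumerate}[label=(T\arabic*),nosep,leftmargin=*]
\item she assigns probability at least $10^{-5}$ to the opponent playing $\star$;
\item she is player~2 and $e(\tau,x)\ge1/20$ for every $\tau\in K$.
\end{enumerate}
\end{definition}

\subsection{The topological obstruction}

\begin{proposition}[Avoiding $\star$ requires a filling]\label{prop:obstruction}
There is an absolute constant $C_0$, and for each prior a number $\sigma_0>0$, with the following property. If $\sigma<\sigma_0$, the trigger property holds at $\sigma$, and $\Area(K)>C_0\sigma^{-2}$, then in every equilibrium both players play $\star$ almost everywhere on $D$.
\end{proposition}

\begin{proof}
Fix an equilibrium.

\smallskip
\noindent\textbf{Step 1: Some type is exposed.} Suppose that each $x\in D$ has a simplex $\tau(x)$ with $e(\tau(x),x)\le1/10$. Triangulate $D$ with at most $C_0\sigma^{-2}$ curvilinear triangles of diameter at most $\sigma/100$, with the endpoints of the arcs among the nodes. Label each node $x$ by the vertex that type $x$ of player~2 considers most likely to be displayed. This vertex has probability at least $3/10$. By Lemma~\ref{lem:beliefs}(i) it has probability above $1/10$ at every node $x'$ of the same triangle, and so it belongs to $\tau(x')$. The labels of each triangle therefore span a simplex. At a node $x\in\Gamma_l$, the bound $\chi(\tau(x),x)\le1/10$ forces $\tau(x)\subseteq E_l$. The labeling is a filling, contrary to the assumption on $\Area(K)$.

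So there is $x_0\in D$ with $e(\tau,x_0)>1/10$ for all $\tau$. By Lemma~\ref{lem:beliefs}(i) and the Lipschitz continuity of $\chi$, all exposures exceed $1/20$ on the ball $B(x_0,\sigma/100)$. By (T2), player~2 plays $\star$ there.

\smallskip
\noindent\textbf{Step 2: The action $\star$ spreads.} Suppose one player plays $\star$ on $B(x',\sigma/100)$, where $x'\in D$. By Lemma~\ref{lem:beliefs}(ii), each type of the other player in $B(x',\sigma)$ gives this ball probability at least $\frac16 10^{-4}e^{-1.01^2/3}>10^{-5}$. By (T1) these types play $\star$. They include every ball of radius $\sigma/100$ centered within $\sigma/2$ of $x'$. Repeating the step finitely often covers $D$ for both players.
\end{proof}

\subsection{The main theorem}

Number the vertices $1,\dots,|V|$ and put
\[
\ell(v,\tau)=\prod_{u\in\tau}(v-u)^2,\qquad \rho(\theta)=\min\{1,(3-|\theta|)_+\}.
\]
Then $\ell(v,\tau)=0$ if $v\in\tau$, and $\ell(v,\tau)\ge1$ otherwise. In the game $G_K$, player~1 chooses $\star$ or a vertex, which she displays. Player~2 chooses $\star$ or a simplex. Both receive
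\[
\begin{cases}
-\rho(\theta)\bigl(\ell(v,\tau)+\chi(\tau,\theta)\bigr)&\text{at the profile }(v,\tau),\\
-1/40&\text{if exactly one player plays }\star,\\
10^5&\text{if both play }\star.
\end{cases}
\]

\begin{theorem}[Low-rank criterion]\label{thm:rank}
Let $K$ be a marked complex. At every state, $G_K$ has rank at most eight, no better response cycle, and at least two pure Nash equilibria. Under any prior, $G_K$ has limit uniqueness on $D$ if the marked loop is not contractible, and limit multiplicity on $D$ if it is.
\end{theorem}

\begin{proof}
\textbf{Step 1: The payoffs.} Delete the row $\star$. Every column is then a polynomial in $v$ of degree at most six, so the full matrix has rank at most eight. The common payoff rises at each improving deviation, which excludes cycles. The profile $(\star,\star)$ is a Nash equilibrium. So is $(v_k,\{v_k\})$ whenever $\theta\notin D_k$, and such a $k$ always exists.

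\smallskip
\noindent\textbf{Step 2: Uniqueness.} Actions other than $\star$ earn at most zero, which gives (T1). If player~2 assigns probability below $10^{-5}$ to $\star$, then $\tau$ earns at most $-e(\tau,x)+2\cdot10^{-5}+o(1)$, while $\star$ earns at least $-1/40$. This gives (T2) for all $\sigma$ below a bound that depends only on the prior. If the loop is not contractible, Proposition~\ref{prop:obstruction} applies.

\smallskip
\noindent\textbf{Step 3: A profile with small loss.} Let $F$ be as in \eqref{eq:F}. Set $f(\theta)=F(t(\theta))$, where $t_l(\theta)$ is proportional to $\dist(\theta,D_l)$. Then $f$ is continuous and maps $D_l$ into $E_l$. Let type $x$ of player~1 play a vertex that maximizes $f_v(x)$. Let type $x$ of player~2 play the simplex $\{v:f_v(x)>1/6\}$.

Choose $h\in(0,1)$ so that each $f_v$ changes by less than $1/12$ over distance $h$ within the disc of radius four. Suppose $|\theta|\le3$ and both signals are within $h$ of $\theta$. Then the chosen vertex lies in the chosen simplex. Each vertex $v$ of that simplex has $f_v(\theta)>0$, so $\chi$ vanishes too. The expected loss, meaning minus the common payoff, is therefore $O(\Pr(\sigma|\varepsilon_i|>h))=o(\sigma^2)$.

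\smallskip
\noindent\textbf{Step 4: An equilibrium without $\star$.} The expected loss is a bilinear form in the two strategies with an integrable kernel. Approximating the kernel by sums of products shows that it is jointly weak* continuous. Choose a profile that minimizes it among those that never use $\star$. Almost every type $x$ of player $i$ then attains $J_i(x)$, her least conditional loss over actions other than $\star$. Also $\E J_i=o(\sigma^2)$.

Suppose $J_i(x_0)\ge1/40$ for some $|x_0|\le4$. By Lemma~\ref{lem:beliefs}(i), $J_i\ge1/80$ on a ball of radius $c\sigma$, where $c>0$ depends only on $K$. This ball has probability of order $\sigma^2$, which is impossible for small $\sigma$. For $|x|\ge4$, Lemma~\ref{lem:beliefs}(iii) shows that $J_i(x)\to0$ uniformly. So no type gains from $\star$, and the profile is an equilibrium. Playing $\star$ at every signal is another.
\end{proof}

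\begin{example}[A hollow triangle]
Let $K$ consist of the three marked edges and their vertices. The marked loop is not contractible, so $\star$ is played on $D$ in every equilibrium for small noise. No action is dominant at any state. The role of the dominance region is played by Sperner's lemma, which yields a type who fears all three conventions at once.
\end{example}

\section{Robustness: the criterion on open sets of payoffs}\label{sec:open}

In $G_K$, compatible conventions that are free of cost all pay the same. A perturbation that favors some of them moves the boundaries between them, and Step~4 breaks down. This section removes the dependence on ties.

\begin{theorem}[Open-set criterion]\label{thm:open}
From a marked complex $K$ one can compute finite action sets and continuous semialgebraic payoffs $\pi_1,\pi_2$ on the disc $|\theta|\le9$ with the following property. Let $\tilde\pi_1,\tilde\pi_2$ be any bounded Borel payoffs on $\Theta$ such that $|\tilde\pi_i-\pi_i|\le1$ on that disc. Under any prior, the game $\tilde\pi$ has limit uniqueness on $D$ if the marked loop is not contractible, and limit multiplicity on $D$ if it is.
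\end{theorem}

The payoffs outside the disc of radius nine are unrestricted. In particular, every action may have a dominance region there.

The idea is to draw a filling on a large lattice and assign each type a lattice point. Her action reveals only a bounded window of the drawing around that point. She must infer her own window from the windows she expects her opponent to reveal. Section~\ref{ss:code} makes this inference possible. Sections~\ref{ss:step} and~\ref{ss:game} give a rule for choosing the point and turn it into payoffs. Sections~\ref{ss:admissible} and~\ref{ss:apriori} show that the rule keeps nearby types at nearby points, however the errors fall.

We fix two absolute constants. Put $\epsilon_0=10^{-4}2^{-200}$, and take an integer $t_0$ with $2^{200}4^{-t_0}\le\epsilon_0/2$. Choose a rational $p>0$ and then an integer $r$ such that
\begin{equation}\label{eq:constants}
2p(2t_0+1)^2\le\epsilon_0/2,\qquad 2^{200-r}<p/100 .
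\end{equation}

\subsection{Pictures and their local codes}\label{ss:code}

Given an integer $N$, we identify $(m,n)\in\Z^2$ with
\[
z=(z_1,z_2,z_3)=(N-m,\ m-n,\ n).
\]
Distances are taken in the sup norm of $(m,n)$. Let $T$ be the triangle $\{z\ge0\}$, and let $z^k$ be its corner with $z_k=N$. Thus $z^1$ is the point $(m,n)=(0,0)$. The \emph{hull} $H(\Sigma)$ of a finite set $\Sigma$ consists of the lattice points at which each of $m$, $n$ and $m-n$ lies between its least and greatest values on $\Sigma$. It does not depend on $N$, and $\Sigma\subseteq T$ implies $H(\Sigma)\subseteq T$.

Identify $V$ with the integers modulo $|V|$. A \emph{picture} consists of maps $L:\Z^2\to V$, $\alpha,\beta:\Z\to\{0,1\}$ and $\gamma:\Z\to V$ such that
\begin{equation}\label{eq:mixed}
L(m,n)-L(m{-}1,n)-L(m,n{-}1)+L(m{-}1,n{-}1)=\alpha(m)\beta(n)\gamma(m{-}n).
\end{equation}
The \emph{code} $c(z)$ of the point $z=(m,n)$ lists the residues of $m$ and $n$ modulo $2r+1$ and four windows, each indexed relative to its center:
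\begin{itemize}[nosep]
\item $L$ on the square of radius $r$ around $(m,n)$;
\item $\alpha$ within distance $r$ of $m$, and $\beta$ within distance $r$ of $n$;
\item $\gamma$ within distance $2r$ of $m-n$.
\end{itemize}
Let $\calC$ be the finite set of all lists of this format. The \emph{default code} $c_0$ has zero residues, $L\equiv v_1$ and $\alpha,\beta,\gamma\equiv0$.

\begin{lemma}[Decoding]\label{lem:decode}
There is an algorithm, depending only on $r$ and $V$, that does the following for every picture. Given the codes of a nonempty set $\Sigma$ of diameter at most $r$, it recovers $\Sigma$ up to translation and computes the code of every point of $H(\Sigma)$.
\end{lemma}

\begin{proof}
The residues determine the differences between points of $\Sigma$. Let $(m,n)\in H(\Sigma)$. Its $\alpha$-window is covered by those of the two points of $\Sigma$ with extreme values of $m$. The same argument, applied to $n$ and to $m-n$, gives its $\beta$- and $\gamma$-windows. Since $n$ is within $r$ of the second coordinate of every point of $\Sigma$, the squares around the two points with extreme $m$ cover the row $\{(m',n):|m'-m|\le r\}$. The column through $(m,n)$ is covered likewise. Starting from this row and column, \eqref{eq:mixed} determines $L$ on the rest of the square.
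\end{proof}

Condition \eqref{eq:mixed} looks restrictive, but any filling can be stretched so as to satisfy it.

\begin{lemma}[Drawing a filling]\label{lem:picture}
If the marked loop is contractible, there are an integer $N$ and a picture such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $c(z^1)=c_0$;
\item $L$ maps each nonempty subset of $T$ of diameter at most $r$ onto a simplex;
\item $L(z)\in E_l$ whenever $z\in T$ and $z_l=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
View the map $F$ of \eqref{eq:F} as a function of $(t_2+t_3,t_3)$, and extend it to $\R^2$ by nearest-point projection. Choose $J$ so that each $F_v$ changes by less than $1/3$ over sup-distance $3/J$. Put $b=2r+1$, $A=(J+1)b$ and $N=JA$. Let $\alpha$ indicate the points $m_i=iA$ and $\beta$ the points $n_j=j(A+b)$, for $1\le i,j\le J$. Let $i(m)$ count the $m_i\le m$, and let $j(n)$ count the $n_j\le n$. Define $L(m,n)$ as the first vertex that maximizes $F_v(i(m)/J,j(n)/J)$.

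The left side of \eqref{eq:mixed} vanishes except at the points $(m_i,n_j)$. The numbers
\[
m_i-n_j=b\bigl((i-j)(J+1)-j\bigr)
\]
are distinct nonzero multiples of $b$. So we can define $\gamma$ at these numbers to satisfy \eqref{eq:mixed}, and set it to zero elsewhere. Since $F(0,0)=v_1$, (i) follows.

Let $(m,n)\in T$ and let $(m',n')$ be within distance $r$ of it. Then $(i(m)/J,j(n)/J)$ is within $3/J$ of $(m'/N,n'/N)$. Hence $L(m,n)$ has a positive coordinate at $F(m'/N,n'/N)$. This gives (ii) and (iii).
\end{proof}

\subsection{A rule for choosing a point}\label{ss:step}

For a finitely supported probability $\lambda$ on the lattice, put
\[
S_m(\lambda)=\log_2\E_\lambda2^m,\qquad S_n(\lambda)=\log_2\E_\lambda2^n .
\]
Let $\Sigma$ be the support of $\lambda$, and let $z^\circ$ be the point $(\lfloor S_m\rfloor,\lfloor S_n\rfloor)$. A \emph{step from $\lambda$ in direction $d\in\R^3$} is any maximizer of $\langle d,z\rangle$ over
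\[
P=\{z\in H(\Sigma):|z_k-z^\circ_k|\le1\text{ for }k=1,2,3\}.
\]
The set of steps commutes with translations and does not depend on $N$.

\begin{lemma}[Steps make progress]\label{lem:step}
We have $z^\circ\in H(\Sigma)$, so steps exist. Let $z$ be a step. If $d_k$ is the unique largest entry of $d$ and the $k$th coordinate is not constant on $\Sigma$, then $z_k$ exceeds its minimum on $\Sigma$. If $d_l$ is the unique smallest entry and the $l$th coordinate is not constant on $\Sigma$, then $z_l$ is below its maximum on $\Sigma$.
\end{lemma}

\begin{proof}
The numbers $S_m$, $S_n$ and $S_m-S_n$ lie between the extreme values on $\Sigma$ of $m$, $n$ and $m-n$. These bounds are integers, so they survive rounding $S_m$ and $S_n$ down.

Both $H(\Sigma)$ and $P$ are the integer points of a box in $\R^3$ with coordinate sum $N$. If $z',z''$ belong to such a set and $z''_k>z'_k$, then $z''_j<z'_j$ for some $j$, and moving one unit of $z'$ from coordinate $j$ to coordinate $k$ stays in the set. Applied in $P$, this shows that a step maximizes $z_k$ on $P$ when $d_k$ is the unique largest entry. If $z^\circ_k$ exceeds the minimum on $\Sigma$, we are done. Otherwise the same move in $H(\Sigma)$, from $z^\circ$ toward a point of $\Sigma$ with larger $k$th coordinate, gives a point of $P$ that does. The second claim is symmetric.
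\end{proof}

Let $d(\theta)=\theta$ for $|\theta|<3$, and $d(\theta)=(1,0,0)$ otherwise. For a rational probability $\mu'$ on $\calC$ and a rational $\theta'\in\Theta$, define a code $\Phi(\mu',\theta')$ as follows. Apply Lemma~\ref{lem:decode} to the codes with $\mu'$-mass at least $p$, obtaining a set $\Sigma$. Give its points weights proportional to $\mu'$, take a step in direction $d(\theta')$, and return the code of that step. Ties are broken in any fixed way. Return $c_0$ instead if $|\theta'|\ge6$ or if the algorithm fails.

\subsection{The game}\label{ss:game}

A \emph{report} is a pair $(\mu',\theta')$ in a fixed finite rational subset of $\Delta(\calC)\times\{|\theta|\le9\}$. We take this subset to be $p/1000$-dense in the Euclidean norm and to contain $(\mu',0)$ for every point mass $\mu'$. Player~1 chooses $\star$ or a report. Player~2 chooses $\star$, or a report together with a simplex $\tau$.

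The \emph{output} of an action $a\ne\star$ is $\out(a)=\Phi(\mu',\theta')$, and $\out(\star)=c_0$. An action $a_1\ne\star$ displays the central entry of the $L$-window of its output. Each code of a picture is the output of the action that reports a point mass on it and the state $0$.

Let $\Lambda=10^5/p^2$ and $\Lambda'=10^6\Lambda$, and write $\one_c$ for the point mass at $c$. A player whose action is not $\star$ receives the score
\[
-\Lambda\bigl(|\mu'-\one_{\out(a_{-i})}|^2+|\theta'-\theta|^2\bigr).
\]
In that case player~2 also pays
\[
\Lambda'\bigl(\one\{a_1\text{ does not display a vertex of }\tau\}+\chi(\tau,\theta)\bigr).
\]
A player who chooses $\star$ receives
\[
\Lambda'\Bigl(\rho(\theta)\bigl(10^5\,\one\{a_{-i}=\star\}-\tfrac1{40}\bigr)-3\bigl(1-\rho(\theta)\bigr)\Bigr).
\]
This defines $\pi$. It uses $K$ but no filling.

Fix a prior and a perturbation $\tilde\pi$ as in Theorem~\ref{thm:open}. The following hold for small $\sigma$, for all types with $|x|\le8$ and against all strategies, since such types give vanishing probability to $|\theta|>9$.
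\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item An action that is best among those other than $\star$ has a report within $p/100$ of $(\nu,x)$, where $\nu$ is the type's belief about the opponent's output. Indeed, up to $o(1)$ and a term independent of the report, the expected score is $-\Lambda$ times the squared distance to $(\nu,x)$. A report farther than $p/100$ loses more than $9$ against the nearest one, and the perturbation can offset at most $2$.
\item In units of $\Lambda'$, the score and the perturbation together change each expected payoff by less than $1/1000$.
\end{enumerate}

By (P2), the trigger property holds for small $\sigma$. In units of $\Lambda'$, the action $\star$ earns about $1-1/40$ or more under (T1), while other actions earn about zero or less. Under (T2), $\star$ earns about $-1/40$ or more, and other actions about $-1/20$ or less.

\subsection{Admissible points}\label{ss:admissible}

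In this subsection and the next, the marked loop is contractible, and $N$ and the picture are those of Lemma~\ref{lem:picture}. We will give each type a possibly random point of $T$ in addition to her action. The point is a device of the proof and does not enter payoffs.

Define seven connected open \emph{zones}, each paired with a function $\psi$ on $T$:
\begin{align*}
U_k&=\{|x|<2:\ x_k>x_j+\tfrac1{10}\text{ for all }j\ne k\}, &\psi&=-z_k,\\
W_l&=\{|x|<2:\ x_l<x_j-\tfrac1{10}\text{ for all }j\ne l\}, &\psi&=z_l,\\
U_0&=\{4<|x|<\tfrac{11}2\}, &\psi&=-z_1 .
\end{align*}
At a point of $\Gamma_l$, one of the two gaps between consecutive coordinates exceeds $0.6$. A displacement of $1/4$ changes a gap by less than $0.36$. Hence
\begin{equation}\label{eq:cover}
D_l\subseteq W_l\cup\bigcup_{k\ne l,\ k\ge1}U_k .
\end{equation}
There are four \emph{anchors}, each paired with a corner of $T$: a closed ball inside $U_k$ with $z^k$, for $k=1,2,3$, and the set $\{|x|\ge5\}$ with $z^1$. If an anchor meets a zone, its corner minimizes that zone's $\psi$ on $T$.

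Put $\eta=\min\{p/2,\ 2^{-N}/(4|T|)\}$.

\begin{definition}[Admissible points]
Let $\mu$ be a probability on $T$. If $x$ lies in an anchor, $R(x,\mu)$ consists of the corner of that anchor. Otherwise $R(x,\mu)$ is the set of $z=(m,n)\in T$ such that:
\begin{enumerate}[label=(R\arabic*),nosep,leftmargin=*]
\item $|m-S_m(\mu)|\le3$ and $|n-S_n(\mu)|\le3$;
\item for each zone containing $x$ and each integer $t$, if $\mu(\psi>t)<\eta$ and $\mu(\psi<t)>1/4$, then $\psi(z)<t$.
\end{enumerate}
\end{definition}

The hypothesis in (R2) is an open condition, so $R(x,\cdot)$ has a closed graph. Write $\delta(z)=\max\{|m-S_m(\mu)|,|n-S_n(\mu)|\}$, and call $\mu$ \emph{concentrated} if $\E_\mu4^\delta<2^{200}$. This too is an open condition.

Let $\mu$ be concentrated. Call a point \emph{near} if $\delta\le r/2$, and \emph{light} if its mass is below $2p$. By Markov's inequality and \eqref{eq:constants}, the points that are not near have total mass below $p/100$, and the light points have total mass at most $\epsilon_0$. By the Cauchy--Schwarz inequality,
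\begin{equation}\label{eq:light}
\E_\mu\bigl[2^\delta\,\one\{z\text{ is light}\}\bigr]\le1/100 .
\end{equation}

\begin{lemma}[The rule is admissible]\label{lem:implement}
The set $R(x,\mu)$ is never empty. Suppose that $x$ lies in no anchor, that $\mu$ is concentrated, that $|\theta'-x|\le1/100$, and that each entry of $\mu'$ is within $p/50$ of the corresponding entry of the law of $c(z)$ under $\mu$. Then $\Phi(\mu',\theta')=c(z)$ for some $z\in R(x,\mu)$.
\end{lemma}

\begin{proof}
Let $x$ lie in no anchor. Suppose $\lambda$ has support $\Sigma$, every point of $\Sigma$ has $\mu$-mass at least $\eta$, $\mu(\Sigma)\ge3/4$, and $S_m(\lambda),S_n(\lambda)$ are within one of $S_m(\mu),S_n(\mu)$. We claim that each step $z$ from $\lambda$ in direction $d(\theta')$ is admissible. Rounding and stepping each add at most one, which gives (R1). Under the hypothesis of (R2), $\Sigma$ has no point with $\psi>t$ and has a point with $\psi<t$. If $\psi<t$ throughout $\Sigma$, the same holds on the hull. Otherwise Lemma~\ref{lem:step} gives $\psi(z)<t$, because the margins in the definition of the zones give $d(\theta')$ the required largest or smallest entry.

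For arbitrary $\mu$, let $\lambda$ be $\mu$ conditioned on the points of mass at least $\eta$. The other points contribute at most $1/4$ to each of the total mass, $\E2^m$ and $\E2^n$, and these three are at least one. The claim, with $\theta'=x$, shows that $R(x,\mu)\ne\emptyset$.

Now let $\mu$ be concentrated. The near points have diameter at most $r$, so their codes are distinct. For a near point, $|\mu'(c(z))-\mu(z)|\le3p/100$. Any other code has $\mu'$-mass below $p$. So the codes used by $\Phi$ are those of a set $\Sigma$ of near points. This set contains all points that are not light. Its points have mass at least $0.97p$, and $\mu'(c(z))/\mu(z)\in[0.96,1.04]$ on it. By \eqref{eq:light}, $\Sigma$ carries at least $99\%$ of the mass, of $\E2^m$ and of $\E2^n$. The weights used by $\Phi$ therefore meet the conditions of the claim. By Lemma~\ref{lem:decode}, $\Phi$ returns the true code of the step.
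\end{proof}

\subsection{Admissible profiles have concentrated beliefs}\label{ss:apriori}

Given an assignment of random points of $T$ to the types of both players, let $\mu_x$ be type $x$'s belief about the opponent's point. The assignment is \emph{admissible} if almost every type uses only points of $R(x,\mu_x)$. The next result is the heart of the argument. The bound in its part (iii) does not depend on $N$, and this is why windows of one fixed size serve for all fillings.

\begin{proposition}[A priori bounds]\label{prop:apriori}
For small $\sigma$, every admissible assignment has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Almost all types in $D_l$ have $z_l=0$.
\item If $x$ lies in an anchor and $|x|\le8$, then $\mu_x$ gives mass more than $1-\eta$ to the corner of that anchor.
\item $\mu_x$ is concentrated for every $|x|\le8$.
\end{enumerate}
\end{proposition}

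\begin{proof}
Statements about the points used by types are understood almost everywhere and for both players.

\smallskip
\noindent\textbf{Step 1: Contagion within a zone.} Let $U$ be a zone, and suppose that for small $\sigma$ its function $\psi$ takes its least value on a fixed ball in $U$. We show by downward induction on $t\ge\min_T\psi$ that, for each compact $Y\subset U$, we have $\psi\le t$ on $Y$ for small $\sigma$. This is trivial at $t=\max_T\psi$.

Assume it for some $t>\min_T\psi$. Enlarge $Y$ to a compact connected subset of $U$ that contains the center of the given ball. Take $h>0$ below the radius of that ball and so small that the closed $3h$-neighborhood of $Y$ lies in $U$. By the inductive hypothesis, types within $2h$ of $Y$ have $\mu_x(\psi>t)<\eta$ for small $\sigma$.

Suppose $\psi<t$ on $B(x',h)$, where $x'\in Y$. By Lemma~\ref{lem:beliefs}(i), each type in $B(x',h+\sigma/10)$ gives this ball probability above $1/4$, since on the scale $\sigma$ its boundary is nearly flat. By (R2), these types have $\psi<t$. Those in an anchor have it as well, since their corner minimizes $\psi$. We can therefore slide the ball through $Y$ in steps of length $\sigma/10$. This completes the induction.

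\smallskip
\noindent\textbf{Step 2: Parts (i) and (ii).} The anchors supply the initial balls in $U_0,\dots,U_3$. Thus, for small $\sigma$, $z=z^k$ on any given compact subset of $U_k$ for $k\ge1$, and $z=z^1$ for $|x|\ge9/2$. This gives (ii). For $k\ne l$, a ball in $U_k\cap W_l$ then serves as the initial ball in $W_l$. Part (i) follows from \eqref{eq:cover}.

\smallskip
\noindent\textbf{Step 3: Two linear inequalities.} Let $w_i(y)$ be the mean of $2^m$ for type $y$ of player $i$. Then $w_i\ge1$, with equality for $|y|\ge5$. Let $\bar w_i(x)=2^{S_m(\mu_x)}$ be the expectation of $w_i$ held by type $x$ of the other player. Lemma~\ref{lem:beliefs}(ii), applied to $w_i-1$, gives
\begin{equation}\label{eq:wbar}
\tfrac12\,g_{3/2}*w_i(x)\le\bar w_i(x)\le2\,g_{5/2}*w_i(x)\qquad(|x|\le8).
\end{equation}
By (ii) and the choice of $\eta$, (R1) also holds for types in an anchor with $|x|\le8$. Hence, for $j\ne i$,
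\begin{equation}\label{eq:two}
\tfrac1{16}\,g_{3/2}*w_i\le w_j\le16\,g_{5/2}*w_i
\end{equation}
on the disc of radius eight. Outside it $w_j=1$ and both convolutions lie in $[1,2]$ for small $\sigma$. So \eqref{eq:two} holds on the whole plane. Iterating it, we obtain for $w=w_i$
\begin{equation}\label{eq:iterated}
16^{-20}\,g_{30}*w\le w\le16^2\,g_5*w .
\end{equation}

\smallskip
\noindent\textbf{Step 4: A Harnack inequality.} Let $|x|\le8$ and $u=|y-x|/\sigma$. For $s<t$ we have $|\xi-x|^2/t\le|\xi-y|^2/s+|x-y|^2/(t-s)$, and so
\[
g_s*w(y)\le\frac ts\,\exp\Bigl(\frac{u^2}{2(t-s)}\Bigr)\,g_t*w(x).
\]
The same holds with $x$ and $y$ exchanged. Use the first form with $(s,t)=(5,\,31.5)$ and the second with $(s,t)=(2.5,\,30)$. Together with \eqref{eq:wbar} and \eqref{eq:iterated}, they give
\[
w(y)\le13\cdot16^{22}e^{u^2/50}\,\bar w(x),\qquad \bar w(x)\le24\cdot16^{20}e^{u^2/50}\,w(y).
\]
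By (R1), each value of $2^m$ used by type $y$ is within a factor $64$ of $w(y)$. Thus $2^{|m-S_m(\mu_x)|}\le2^{99}e^{u^2/50}$. The same argument applies to $n$. By Lemma~\ref{lem:beliefs}(ii),
\[
\E_{\mu_x}4^\delta\le2^{198}\cdot2\int e^{u^2/25}g_{5/2}(y-x)\,dy=2^{198}\cdot\tfrac52<2^{200}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:open}}

The trigger property holds for small $\sigma$. If the marked loop is not contractible, Proposition~\ref{prop:obstruction} gives limit uniqueness. Assume now that it is contractible and that $\sigma$ is small.

\smallskip
\noindent\textbf{Step 1: An equilibrium that plays $\star$ on $D$.} Apply Lemma~\ref{lem:fixed}, requiring $\star$ of the types in $D$ and best replies of all others. Each type in $D$ gives $D$ probability above $1/4$. By (T1), the requirement does not bind.

\smallskip
\noindent\textbf{Step 2: An auxiliary fixed point.} Let an option be a pair $(a,z)$ of an action and a point of $T$. Types with $|x|>8$ may use any pair $(a,z^1)$, and $O_i$ consists of those in which $a$ is a best reply. Types with $|x|\le8$ may use the pairs with $a\ne\star$ and $\out(a)=c(z)$. Given the opponent's strategy, call such a type \emph{regular} in any of three cases:
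\begin{enumerate}[label=(\alph*),nosep]
\item $x$ lies in no anchor and $\mu_x$ is concentrated;
\item $x$ lies in an anchor, $|x|\le7$, and its corner has $\mu_x$-mass above $1-\eta$;
\item $7<|x|\le8$.
\end{enumerate}
For a type that is not regular, let $O_i$ consist of her options with $z\in R(x,\mu_x)$. For a regular type, require in addition that $a$ be best among the actions other than $\star$.

The first set is nonempty by Lemma~\ref{lem:implement}. To see that the second is, let $a$ be such a best action. If $|x|\le7$, the opponent's signal has norm at most eight with probability $1-o(1)$. By (P1), the reported $\mu'$ is then within $p/50$ of the law of $c(z)$ under $\mu_x$. In case (a), Lemma~\ref{lem:implement} provides an admissible $z$ with $c(z)=\out(a)$. In case (b), only the code of the corner has reported mass at least $p$, so $\Phi$ returns it. This remains true when $|\theta'|\ge6$, because the corner is then $z^1$ and $c(z^1)=c_0$. In case (c), $|\theta'|\ge6$ and $\out(a)=c_0=c(z^1)$.

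For each type, regularity is an open condition on the opponent's strategy, and it only shrinks $O_i$. So $O_i(x,\cdot)$ has a closed graph. Lemma~\ref{lem:fixed} gives a fixed point.

\smallskip
\noindent\textbf{Step 3: The constraints do not bind.} The points at the fixed point form an admissible assignment. By Proposition~\ref{prop:apriori}, every type with $|x|\le8$ is regular. Almost all such types therefore choose best among the actions other than $\star$. It remains to compare these actions with $\star$. We measure payoffs in units of $\Lambda'$ and use (P2).

For $7<|x|\le8$, the action $\star$ earns about $-3$, and every other action earns about $-2$ or more. For $|x|\le7$, the opponent plays $\star$ with vanishing probability, so $\star$ earns at most $-1/40+1/1000+o(1)$. Player~1 does better with any report. For player~2, let $\tau$ be the image under $L$ of the points with $\mu_x$-mass at least $2p$. These points are near, so $\tau$ is a simplex by Lemma~\ref{lem:picture}(ii). By \eqref{eq:light} they have mass at least $0.99$. If $\dist(x,\Gamma_l)<1/8$, they all have $z_l=0$ by Proposition~\ref{prop:apriori}(i), and then $\tau\subseteq E_l$ by Lemma~\ref{lem:picture}(iii). Hence $\chi(\tau,x)=0$. Choosing $\tau$ earns at least $-1/100-1/1000-o(1)$, which beats $\star$.

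The actions at the fixed point thus form an equilibrium in which no type in $D$ plays $\star$. With Step~1, this proves limit multiplicity. \qed

\section{Consequences: undecidability and the precision of information}\label{sec:consequences}

\subsection{No effective criterion}

\citet{novikov1955} and \citet{boone1959} proved that there is a finitely presented group in which no algorithm decides whether a given word equals the identity. Given a word, triangulate the presentation complex and attach a triangulated annulus, with one boundary glued along the word and the other a cycle of three new edges. Mark this cycle. It is contractible exactly when the word equals the identity. So contractibility of the marked loop is undecidable. Since fillings can be enumerated, the marked complexes whose loop is not contractible cannot be enumerated.

Call a game \emph{polynomial} if its payoffs are polynomials in $\theta$ with rational coefficients on the disc of radius nine, and are constant along rays outside it. On that disc, such payoffs are dense among continuous ones.

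\begin{corollary}[Undecidability]\label{cor:undecidable}
Fix any prior.
\begin{enumerate}[label=(\roman*),nosep]
\item No algorithm decides limit uniqueness on $D$ for two-player common-interest games with continuous semialgebraic payoffs of rank at most eight.
\item Consider any algorithm that reads polynomial games and accepts only games with limit uniqueness on $D$. It need not halt on other inputs. There are action sets and an open ball of payoffs, in the sup norm on the disc of radius nine, such that every game in the ball has limit uniqueness on $D$ and the algorithm accepts none of them.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:rank}. For (ii), given $K$, compute the payoffs $\pi$ of Theorem~\ref{thm:open}. Enumerate the polynomial games at distance less than one from $\pi$, and run the algorithm on all of them in parallel. If it accepts one, the marked loop is not contractible. If this happened for every noncontractible loop, those loops could be enumerated. So for some noncontractible loop no game in the ball is accepted.
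\end{proof}

Part (ii) covers any effective list of sufficient conditions, whether they refer to potentials, cycles, ranks or anything else. Setting aside a nowhere dense class of exceptional games does not help.

\subsection{Precision can destroy uniqueness}

\begin{corollary}[No computable precision suffices]\label{cor:precision}
For each prior there is $\sigma_0>0$ with the following property. For every computable function $b$ from marked complexes to positive integers, there is a $K$ such that $G_K$ has limit multiplicity on $D$, and yet all its equilibria coincide almost everywhere on $D$ whenever $1/b(K)\le\sigma<\sigma_0$.
\end{corollary}

\begin{proof}
In Proposition~\ref{prop:obstruction} and in Step~2 of the proof of Theorem~\ref{thm:rank}, the bound on $\sigma$ depends only on the prior. If $\Area(K)\le C_0b(K)^2$ held for every contractible loop, a finite search would decide contractibility. So some contractible loop violates this bound. Apply Proposition~\ref{prop:obstruction} and Theorem~\ref{thm:rank} to it.
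\end{proof}

This bears on the multi-market information structure of \citet{golden2026}. Suppose each player sees $M$ independent, uncorrupted Gaussian signals of the state, each with unit variance. Their mean is sufficient, so $\sigma=M^{-1/2}$. In $G_K$, play on $D$ is then unique whenever $\sigma_0^{-2}<M<\Area(K)/C_0$. If the loop is contractible, multiplicity returns for all large $M$. Additional markets let the players resolve a finer pattern of conventions, and eventually the pattern is fine enough to hold a filling.

\section{Discussion}\label{sec:discussion}

\subsection{Summary}

In two-player global games with a planar state and Gaussian noise, uniqueness of equilibrium can be produced by topology in place of dominance regions. Once supermodularity is dropped, deciding whether this happens is at least as hard as the word problem for groups. That is so for cycle-free games of rank at most eight. It is also so, in another family, when the answer is known to be constant on a ball of payoffs around the given game. Any effective characterization of limit uniqueness must therefore be confined to a special class of games, and neither the absence of cycles at rank eight nor genericity defines such a class.

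\subsection{Open questions}

First, what is the least rank at which limit uniqueness is undecidable? The bound of eight comes from one convenient polynomial, and we have no reason to think it is sharp.

Second, is a second dimension of the state necessary? On a line our obstruction reduces to connectedness, which is decidable.

Third, in our games the state ranges over a two-dimensional family of payoff matrices. We do not know whether undecidability persists when the state is the entire payoff matrix and the prior has full support.

Fourth, our uniqueness argument uses the fact that all types respond to the same strategy. Whether unique rationalizability is decidable for generic payoffs under Gaussian noise remains open.

\end{document}
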